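\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Assumption}[Theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\M}{\mathcal M}
\newcommand{\res}{\mathcal R}
\newcommand{\oo}{\mathfrak o}
\newcommand{\hs}{\widetilde h^{\,s}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tail}{Tail}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gen}{gen}

\title{Adaptive finite elements for bilinear optimal control with fractional
Laplacian: almost optimal estimator rates without second order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

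\begin{document}
\maketitle

\begin{abstract}
Bilinear optimal control problems are nonconvex, so an adaptive method may
compute unrelated stationary points on consecutive meshes. We prove that the
usual adaptive loop with D\"orfler marking has an algebraic rate regardless. We
treat the integral fractional Laplacian of any order $s\in(0,1)$ on a Lipschitz
polytope in dimension $d=2,3$, with bounded data and with either a piecewise
constant or an undiscretized control. On each mesh the solver may return any
exact solution of the discrete optimality system. No second order condition,
uniqueness, fine initial mesh or small bulk parameter is assumed. If the data
oscillation can be approximated with rate $r_0$, then the smallest estimator
computed up to a mesh with $N$ elements is $O(N^{-r})$ for every
$r<\min\{r_0,1/(2d-2)\}$. For data of bounded variation this covers all
$r<1/(2d-2)$, and no mesh sequence exceeds that exponent if the source is
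nonzero and has one sign. The estimator always bounds a backward error. The
proof gives a pointwise lower bound for the adaptive mesh size, by showing that
refinement removes the elements that transmit pollution.
\end{abstract}

\section{Introduction}

This paper concerns the convergence rate of adaptive finite element methods for
the problem
\begin{equation}\label{object}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2
+\frac\lambda2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^sy+uy=f\ \text{ in }\Omega,\qquad y=0\ \text{ in }\R^d\setminus\Omega,
\end{equation}
where $U_{ad}=\{v\in L^\infty(\Omega):a\le v\le b\}$. Throughout,
$\Omega\subset\R^d$ is a bounded Lipschitz polytope, $d\in\{2,3\}$, $0<s<1$,
$\lambda>0$, $0<a<b$ and $f,y_d\in L^\infty(\Omega)$. The operator
$(-\Delta)^s$ is the integral fractional Laplacian.

Optimality conditions and a priori estimates for \eqref{object}--\eqref{state}
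are given in \cite{BFOQ}, and a posteriori estimates for $s=1$ in \cite{FO}.
Wang, Wang and Zhou \cite{WWZ} built residual estimators for the fractional
problem on the weighted residual of \cite{FMP}. They derived reliability from a
second order condition and an assumed $L^\infty$ bound for the discrete states.
In two dimensions their adaptive algorithm showed the rate $N^{-1/2}$
experimentally. They did not analyze its convergence.

Optimal rates for D\"orfler marking go back to \cite{Ste07,CKNS} and were
axiomatized in \cite{CFPP}. They are known for the linear fractional Laplacian
\cite{FMP}, for convex control problems \cite{GY,WWZ2}, and for compactly
perturbed linear problems with a coarse initial mesh \cite{BHP}. For the Poisson
problem, Diening and Storn \cite{DS} recently admitted every bulk parameter
below one, and Li \cite{Li} treated maximum marking. All these proofs use the
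stability of one fixed solution. For \eqref{object}--\eqref{state} one would
have to assume a second order sufficient condition, and also that the solver
stays on the corresponding branch. The algorithm of \cite{WWZ} ensures neither.
Closest in spirit to our work is \cite{SW}, where optimal rates for residuals of
non-monotone semilinear equations are obtained on meshes graded a priori.

We show that the algorithm needs neither assumption. Set
\[
r^*=\frac1{2(d-1)}.
\]
Up to logarithms, this is the rate of the graded meshes constructed in
\cite{BN2}. Let $\eta_\ell$ be the estimator of \emph{any} discrete stationary
point on the $\ell$-th adaptive mesh $\T_\ell$. Suppose that the initial mesh
satisfies the usual matching condition for bisection, and that the data
oscillation can be approximated with rate $r_0$ (Assumption~\ref{data}). Our
main result, Theorem~\ref{main}, states that $\eta_\ell\to0$ and
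\begin{equation}\label{intro}
\min_{\ell\le L}\eta_\ell\le C(\#\T_{L+1})^{-r}
\qquad\text{for every } 0<r<\min\{r_0,r^*\}.
\end{equation}
Every bulk parameter $\theta\in(0,1)$ is allowed, and $C$ does not depend on the
stationary points chosen. Data of bounded variation admit $r_0=r^*$. If $f\ne0$
has one sign, then $\eta\ge c(\#\T)^{-r^*}$ on every mesh. The minimum appears
in \eqref{intro} because a change of branch may raise the estimator. Without
stability the estimator measures a backward error: the computed triple is within
$C\eta_\ell$ of an exact stationary point for data perturbed by $C\eta_\ell$ in
$L^2(\Omega)$. We do not obtain the endpoint rate in \eqref{intro}.

The proof uses no contraction between adaptive steps, and never compares the
solutions on two different meshes. If every indicator were bounded by a fixed
local quantity determined by the data, the marked elements could simply be
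counted. The obstacle is pollution on strongly graded meshes. We show that an
indicator can greatly exceed such a bound only if, at many length scales $\rho$,
there is an element of size about $\rho$, within distance about $\rho$, with a
still larger indicator. These elements are marked in the same step and
disappear. Since only boundedly many exist at each scale, pollution can cause
only boundedly many superfluous bisections at any one place. The local analysis
borrows from the interior estimates of Nitsche and Schatz \cite{NS}, their
fractional versions \cite{BLeN,FKM}, Campanato's iteration over scales and
Widman's hole filling \cite{Wid}. Tracing an element back through marked
elements is an idea from \cite{BDD,Ste08}. To our knowledge, the resulting
estimate on arbitrary bisection meshes and its use together with the marking are
new.

Section 2 collects notation and known results. Section 3 proves the pollution
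estimate for the linear equation. Section 4 describes the optimality system and
the two discrete schemes. Section 5 analyzes the estimator, and Section 6 the
adaptive algorithm.

\section{Preliminaries}

Constants in $\lesssim$ and $\simeq$ may depend on the problem data, the initial
mesh and fixed exponents. They never depend on the current mesh, on a discrete
solution, or on the centre and radius of a ball.

\subsection{Sobolev spaces}

We write $\|\cdot\|_U$ for the norm of $L^2(U)$ and $\|\cdot\|=\|\cdot\|_\Omega$.
For $0<\sigma<1$, the space $\widetilde H^\sigma(\Omega)$ consists of the
functions in $H^\sigma(\R^d)$ that vanish outside $\Omega$. Its norm
$\|\cdot\|_\sigma$ is induced by
\[
(v,w)_\sigma=\frac{C(d,\sigma)}2\iint_{\R^d\times\R^d}
\frac{(v(x)-v(x'))(w(x)-w(x'))}{|x-x'|^{d+2\sigma}}\,dx\,dx'.
\]
Let $A=(-\Delta)^s$ and $V=\widetilde H^s(\Omega)$. Let $V(U)$ be the subspace of
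functions in $V$ that vanish outside $U$. The statement ``$Av=g$ in $U$'' means
$(v,\varphi)_s=\langle g,\varphi\rangle$ for all $\varphi\in V(U)$. The solution
$v\in V$ for $U=\Omega$ is denoted by $A^{-1}g$.

When a point $x\in\Omega$ is fixed, we write $\delta=\dist(x,\partial\Omega)$,
$B_\rho=B(x,\rho)$ and
\[
[v]_\rho=|B_\rho|^{-1/2}\|v\|_{B_\rho},\qquad
\Tail(v;\rho)=\int_{\R^d}\frac{\rho^{2s}|v(x')|\,dx'}{(\rho+|x-x'|)^{d+2s}}
\lesssim\sum_{i\ge0}2^{-2si}[v]_{2^i\rho}.
\]
The functions $\zeta_\rho$ are rescalings of one smooth cutoff with values in
$[0,1]$, equal to one on $B_\rho$ and supported in $B_{2\rho}$. The Sobolev and
H\"older inequalities give, for $v\in\widetilde H^\sigma(\Omega)$,
\begin{equation}\label{sob}
[v]_\rho+\Tail(v;\rho)\lesssim\rho^{\sigma-d/2}\|v\|_\sigma,\qquad
\|\zeta_\rho v\|_\sigma\lesssim\|v\|_\sigma .
\end{equation}
The identity
$(\zeta v-\zeta'v')^2-(v-v')(\zeta^2v-\zeta'^2v')=vv'(\zeta-\zeta')^2$ gives, for
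$v\in V$,
\begin{equation}\label{cac}
\|\zeta_\rho v\|_s^2\le(v,\zeta_\rho^2v)_s
+C\rho^{d-2s}\big([v]_{4\rho}+\Tail(v;\rho)\big)^2 .
\end{equation}
We put $R_0=2\diam\Omega$ and call the radii $2^{-i}R_0$, $i\ge0$,
\emph{dyadic}. Sums and maxima over radii run over dyadic radii.

\subsection{Discretization}

All meshes $\T$ are conforming newest vertex bisection refinements of a
simplicial mesh $\T_0$ satisfying the matching condition of
\cite[Section 4]{Ste08}. They are uniformly shape regular. Let $V_\T\subset V$
be the space of continuous piecewise affine functions vanishing on
$\partial\Omega$. Set $h|_T=h_T=|T|^{1/d}$, and let $\omega_T$ be the union of
the elements touching $T$. The weight of \cite{FMP} is defined on $T$ by
\[
\hs=h_T^s\quad(s\le\tfrac12),\qquad
\hs=h_T^{1/2}\dist(\cdot,\partial T)^{s-1/2}\quad(s>\tfrac12).
\]
There is $c_0>0$ with $\Omega\cap B(x,c_0h_T)\subset\omega_T$ for all $x\in T$.
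Let $\rho_T$ be the smallest dyadic radius larger than $\diam T$. It follows
that there is a power of two $C_0$ such that
\begin{equation}\label{geo}
x\in T,\quad\rho\ge\rho_T,\quad S\in\T,\quad S\cap B_\rho\ne\emptyset
\quad\Longrightarrow\quad\overline{\omega_S}\subset B_{C_0\rho}.
\end{equation}
We abbreviate $C_*=4C_0^2$.

\subsection{Mesh-refinement}

Let $\mathcal F$ be the set of all simplices obtained from $\T_0$ by repeated
bisection. Simplices of equal generation do not overlap, and
$h_T\simeq2^{-\gen(T)/d}$. By $\mathrm{refine}(\T,\M)$ we mean the smallest
conforming refinement of $\T$ in which all elements of $\M$ are bisected.

\begin{Lemma}[{\cite[Theorems 5.1 and 5.2]{Ste08}}]\label{nvb}
For each $T\in\mathrm{refine}(\T,\M)\setminus\T$ there is $T'\in\M$ with
$\gen(T')\ge\gen(T)-1$ and $\dist(T,T')\lesssim h_T$.
\end{Lemma}

Moreover, any sequence of refinements of $\T_0$ adds at most a constant times
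the total number of marked elements \cite{BDD,Ste08}.

\subsection{Auxiliary results}

Let $\Pi:L^2(\Omega)\to V_\T$ be the Scott--Zhang projection used in \cite{FMP}.
The restriction $\Pi v|_T$ depends only on $v|_{\omega_T}$.

\begin{Lemma}[{\cite[Lemma 3.2 and Theorem 2.7]{FMP}}]\label{fmp}
For $0<\sigma<1$, $v\in\widetilde H^\sigma(\Omega)$ and $v_\T\in V_\T$,
\[
\|\Pi v\|_\sigma+\|\widetilde h^{-\sigma}(1-\Pi)v\|\lesssim\|v\|_\sigma,\qquad
\|\hs Av_\T\|\lesssim\|v_\T\|_s .
\]
\end{Lemma}

Splitting the double integral at $|x-x'|=c_0\max\{h(x),h(x')\}$, as in
\cite{Fae}, yields
\begin{equation}\label{fae}
\|v\|_s\lesssim\|h^{-s}v\|+\|h^{1-s}\nabla v\|,\qquad v\in H_0^1(\Omega).
\end{equation}

Let $\phi=A^{-1}1$ be the torsion function. It is bounded and nonnegative. On a
Lipschitz domain, $A^{-1}$ maps $B_{2,1}^{1/2-s}(\Omega)$ boundedly into
$B_{2,\infty}^{s+1/2}(\R^d)$; see \cite{BLiN} and \cite[(1.11)]{BN1}. We fix
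$0<\nu<\min\{s,1-s\}$ and use two consequences, the second obtained by
interpolation:
\begin{equation}\label{shift}
\phi\in B_{2,\infty}^{s+1/2}(\R^d),\qquad
\|A^{-1}\psi\|_{s+\nu}\lesssim\|\psi\|_{(\widetilde H^{s-\nu}(\Omega))^*}.
\end{equation}
We also use the weak comparison principle and the following classical bounds.

\begin{Lemma}\label{pot}
Let $v\in V$. If $|Av|\le c$ in $B_R$, then for almost all $x'\in B_{R/2}$
\[
|v(x')|\lesssim cR^{2s}
+R^{2s}\int_{|x''-x'|>R/4}\frac{|v(x'')|\,dx''}{|x''-x'|^{d+2s}} .
\]
If $B_R\subset\Omega$ and $Av=c$ is constant in $B_R$, then
$|\nabla^mv|\lesssim R^{-m}(|c|R^{2s}+\Tail(v;R))$ on $B_{R/2}$ for $m=1,2$.
\end{Lemma}

\begin{proof}
Test with $\varphi\max\{-1,\min\{1,nv\}\}\in V(B_R)$, where
$0\le\varphi\in C_c^\infty(B_R)$, and let $n\to\infty$. This gives Kato's
inequality $A|v|\le c$ as distributions on the whole ball. Now average the Riesz
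mean value inequality \cite[Chapter I]{Lan} with a smooth weight over radii in
$(R/4,R/2)$. The averaged kernel is smooth and vanishes for $|\xi|<R/4$, and its
derivatives of order $m\ge0$ are $O(R^{2s-m}|\xi|^{-d-2s})$. This proves the
first bound. For the second, differentiate the averaged mean value identity.
\end{proof}

\section{The state equation}

We shall move the term $uy$ to the right-hand side. This section therefore
concerns the equation $Aw=g$ with $g\in L^2(\Omega)$. Its constants do not depend
on $g$, and its results hold with the same proofs for $\R^2$-valued functions.

\subsection{Regularity estimate}

Fix $x\in\Omega$. The decay of solutions near $x$ will be described by
\[
\Theta(R)=R^{2s}+\Tail(\phi;R),\qquad
\Xi(\rho)=\rho^{d/2-s}\,\Theta(\rho+\delta)\Big(\frac\rho{\rho+\delta}\Big)^2,
\qquad\kappa(\rho,R)=\frac{\Xi(\rho)}{\Xi(R)} .
\]
Clearly $R^{-2s}\Theta(R)$ is nonincreasing, $\Theta(2R)\simeq\Theta(R)$ and
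$\Xi(2\rho)\simeq\Xi(\rho)$. Fix $C_1\ge2$ with $\Xi(2\rho)\le C_1\Xi(\rho)$. Let
$\Omega_R=\{x\in\Omega:\delta(x)\le R\}$.

\begin{Lemma}\label{theta}
For $\rho\le R\le R_0$ we have $\kappa(\rho,R)\lesssim(\rho/R)^{d/2-s}$ and
\begin{equation}\label{kap}
\kappa(\rho,R)\simeq(\rho/R)^{d/2-s+2}\ \text{ if }R\le\delta,\qquad
\Xi(R)\gtrsim R^{d/2+s}\ \text{ if }R\ge\delta .
\end{equation}
As a function of $x$, $\Theta(R)$ satisfies
$\|\Theta(R)\|_{\Omega_R}\lesssim R^{s+1/2}$.
\end{Lemma}

\begin{proof}
Lemma~\ref{pot} on $B_{16R}$ gives the first estimate in
\begin{equation}\label{supphi}
\sup_{B_{2R}}\phi\lesssim
R^{2s}\Big(1+\int_{|x'-x|>2R}\frac{\phi(x')\,dx'}{|x-x'|^{d+2s}}\Big)
\simeq\Theta(R),
\end{equation}
and the first implies the second. Hence $\Theta(\rho)\lesssim\Theta(R)$ for
$\rho\le R$, which gives the first claim. The relations \eqref{kap} follow from
the definitions.

By \eqref{shift},
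$\|\phi-2\phi(\cdot+\xi)+\phi(\cdot+2\xi)\|_{\R^d}\lesssim|\xi|^{s+1/2}$. In each
boundary chart, take $\xi$ of length $C\varrho$ in the outward direction, so that
both translates vanish on the part of $\Omega_\varrho$ in that chart. This gives
$\|\phi\|_{\Omega_\varrho}\lesssim\varrho^{s+1/2}$ for small $\varrho$, and hence
for all $\varrho$. If $\varrho\ge R$, a ball of radius $\varrho$ meets $\Omega_R$
in a set of measure $O(R\varrho^{d-1})$. By Fubini's theorem,
\[
\int_{\Omega_R}[\phi]_\varrho^2\,dx
\lesssim\frac R\varrho\|\phi\|_{\Omega_{2\varrho}}^2\lesssim R\varrho^{2s}.
\]
Take square roots and sum over $\varrho=2^iR$ with the weights $2^{-2si}$.
\end{proof}

We measure the local distance of $v\in V$ from the affine functions by
\[
\fl(v;\rho)=\inf\|\tilde v\|_s,\qquad
\fl^+(v;\rho)=\inf\big(\|\tilde v\|_s+\rho^s\|A\tilde v\|_{\Omega\cap B_\rho}\big).
\]
Both infima run over all $\tilde v\in V$ such that $v-\tilde v$ is affine on
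$B_\rho$, and both are subadditive in $v$. If $B_\rho$ meets $\partial\Omega$, the
affine function is zero. In all cases, therefore, $\Pi$ reproduces it on each
element $S$ with $\overline{\omega_S}\subset B_\rho$.

\begin{Lemma}\label{piece}
Let $v\in V$, let $Av=c$ be constant in $B_R$ with $R\le R_0$, and put
$\alpha=R^{s-d/2}\|v\|_s$. Then for $\rho\le R$
\[
[v]_\rho\lesssim\alpha,\qquad
\inf_{c'}[v-c']_\rho\lesssim\frac{\rho\,\alpha}{\rho+\min\{R,\delta\}},\qquad
\fl^+(v;\rho)\lesssim\kappa(\rho,R)\|v\|_s .
\]
\end{Lemma}

\begin{proof}
The set $\Omega\cap B_R$ contains a ball of radius comparable to $R$. Testing
with a bump function gives $|c|R^{2s}\lesssim\alpha$. For $\rho\ge R/128$ the
claims follow from \eqref{sob}, with $\tilde v=v$. So let $\rho<R/128$.
Lemma~\ref{pot} gives $|v|\lesssim\alpha$ on $B_{R/2}$, which proves the first
claim.

Next we prove a boundary Harnack estimate of the type in \cite{BKK}. Let
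$\phi_U$ be the torsion function of $U=\Omega\cap B_{R/8}$. We have
$|\zeta_{R/4}v|\lesssim\alpha$ everywhere and
$|A(\zeta_{R/4}v)|\lesssim\alpha R^{-2s}$ in $U$. Comparison with
$C\alpha(1-\zeta_{R/16})+C'\alpha R^{-2s}\phi_U$ gives
$|v|\lesssim\alpha R^{-2s}\phi_U$ on $B_{R/16}$. By \eqref{supphi},
$A(\zeta_R\phi)\gtrsim R^{-2s}\Theta(R)$ in $U$, so
$\phi\gtrsim R^{-2s}\Theta(R)\phi_U$. Thus $|v|\lesssim\alpha\phi/\Theta(R)$ on
$B_{R/16}$. Since $(\varrho/R)^{2s}\le\Theta(\varrho)/\Theta(R)$, we conclude that
\begin{equation}\label{bh}
[v]_\varrho+\Tail(v;\varrho)+|c|\varrho^{2s}
\lesssim\alpha\,\Theta(\varrho)/\Theta(R),\qquad\varrho\le R .
\end{equation}

If $\delta\le128\rho$, the second claim follows from the first. For the third,
take $\tilde v=\zeta_{2\rho}v$. On $\Omega\cap B_\rho$ we have
$|A\tilde v|\lesssim|c|+\rho^{-2s}\Tail(v;\rho)$. Together with \eqref{cac} and
\eqref{bh}, this gives
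$\fl^+(v;\rho)\lesssim\rho^{d/2-s}\alpha\Theta(\rho)/\Theta(R)
\simeq\kappa(\rho,R)\|v\|_s$.

Otherwise put $\varrho=\min\{R,\delta\}>128\rho$. Lemma~\ref{pot} and \eqref{bh}
give $|\nabla^mv|\lesssim\varrho^{-m}\alpha\Theta(\varrho)/\Theta(R)$ on
$B_{\varrho/2}$. The case $m=1$ proves the second claim. For the third, take
$\tilde v=\zeta_\rho(v-q)$, where $q$ is the affine Taylor polynomial of $v$ at
$x$. Scaling gives
\[
\fl^+(v;\rho)\lesssim\rho^{d/2-s}(\rho/\varrho)^2\alpha\,\Theta(\varrho)/\Theta(R)
\simeq\kappa(\rho,R)\|v\|_s.\qedhere
\]
\end{proof}

\subsection{A local error estimate for the state equation}

Let $w=A^{-1}g$ with $g\ne0$, and let $w_\T\in V_\T$ be its Galerkin
approximation. The residual and the indicators are
\[
\res=g-Aw_\T,\qquad\eta_S(g)=\|\hs\res\|_S\quad(S\in\T).
\]
Fix $T\in\T$ and an interior point $x\in T$. In this subsection $\rho\ge\rho_T$
is dyadic. Let $w^\rho$ be the Galerkin approximation of $w$ in the closed space
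$V^\rho=V_\T+V(B_\rho)$, and define
\[
\Phi(\rho)=\|w^\rho-w_\T\|_s
=\sup\{\langle\res,\varphi\rangle:\varphi\in V^\rho,\ \|\varphi\|_s\le1\}.
\]
The increments $d_R=w^{2R}-w^R$, $R<R_0$, satisfy
\begin{equation}\label{pyth}
Ad_R=0\ \text{ in }B_R,\qquad\|d_R\|_s^2=\Phi(2R)^2-\Phi(R)^2,\qquad
w-w^\rho=\sum_{\rho\le R<R_0}d_R .
\end{equation}
For $R<R_0$ let $\oo(R)=\oo(g;R)=R^s\inf_c\|g-c\|_{\Omega\cap B_R}$, and let
$\oo(R_0)=\|g\|$. Put
\[
\Psi(\rho)=\sum_{R\ge\rho}\kappa(\rho,R)\oo(R),\qquad
\Sigma(\rho)=\sum_{R\ge\rho}\kappa(\rho,R)\big(\oo(R)+\Phi(R)\big).
\]
The function $\Psi$ does not depend on the mesh, and our goal is to bound
$\Sigma$ by $\Psi$. For $R\ge\rho$ we have $\kappa(\rho,R)\Psi(R)\le\Psi(\rho)$.
In particular $\Psi(2\rho)\le C_1\Psi(\rho)$, and the same holds for $\Sigma$.

If $\rho\simeq R_0$, then $\Phi(\rho)+\|\hs\res\|\lesssim\|g\|\lesssim\Psi(\rho)$.
This settles the cases below in which a fixed multiple of $\rho$ exceeds $R_0$.

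\begin{Lemma}\label{basic}
With $\alpha_R=R^{s-d/2}\Sigma(R)$, the following estimates hold:
\begin{gather}
[w_\T]_\rho\lesssim\sum_{R\ge\rho}\alpha_R,\qquad
\inf_c[w_\T-c]_\rho\lesssim
\sum_{R\ge\rho}\frac{\rho\,\alpha_R}{\rho+\min\{R,\delta\}},\label{size}\\
\|\hs\res\|_{\Omega\cap B_\rho}\lesssim\Sigma(\rho),\label{eff}\\
\Phi(\rho)\lesssim\Psi(\rho)+\sum_{\rho\le R<R_0}\kappa(\rho,R)\|d_R\|_s.
\label{hole}
\end{gather}
\end{Lemma}

\begin{proof}
Let $\chi_R$ be the indicator function of $\Omega\cap B_R$. Let $c_R$ be the mean
of $g$ on this set, except that $c_{R_0}=0$. Then
\[
g=(g-c_\rho)\chi_\rho+\sum_{\rho\le R<R_0}g_R,\qquad
g_R=(g-c_{2R})\chi_{2R}-(g-c_R)\chi_R .
\]
The function $g_R$ is constant on $\Omega\cap B_R$. By \eqref{sob},
$\|A^{-1}g_R\|_s\lesssim\oo(2R)$ and
$\|A^{-1}((g-c_\rho)\chi_\rho)\|_s\lesssim\oo(\rho)$. Apply Lemma~\ref{piece} to
$A^{-1}g_R$ and to $d_R$. This gives
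\begin{equation}\label{flat}
\fl^+(w;\rho)\lesssim\Psi(\rho),\qquad\fl^+(w^\rho;\rho)\lesssim\Sigma(\rho).
\end{equation}
It also gives \eqref{size}, if we use \eqref{sob} for the two remaining terms
$A^{-1}((g-c_\rho)\chi_\rho)$ and $w^\rho-w_\T$.

For \eqref{eff}, let $\rho'=C_*\rho$, let $w^{\rho'}-\tilde v$ be affine on
$B_{\rho'}$, and put $e=w^{\rho'}-w_\T-\tilde v$. In $B_\rho$ we have
\[
\res=A\tilde v+A\Pi e+A(1-\Pi)e .
\]
By \eqref{geo}, $\hs\lesssim\rho^s$ on $B_\rho$ and $(1-\Pi)e=0$ on $B_{2\rho}$.
So on $B_\rho$ the last term is bounded by
$C\rho^{-2s}\Tail((1-\Pi)e;\rho)$. Lemma~\ref{fmp} and \eqref{sob} now give
$\|\hs\res\|_{\Omega\cap B_\rho}\lesssim\Phi(\rho')+\fl^+(w^{\rho'};\rho')
\lesssim\Sigma(\rho)$.

For \eqref{hole}, let $w^\rho-\tilde v$ be affine on $B_{\rho'}$. The function
$(1-\Pi)w^\rho$ vanishes outside $B_{C_0\rho}$, and it equals $(1-\Pi)\tilde v$
on $B_{2C_0\rho}$. Since $w_\T$ is the best approximation of $w^\rho$ in $V_\T$,
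\[
\Phi(\rho)\le\|(1-\Pi)w^\rho\|_s=\|\zeta_{C_0\rho}(1-\Pi)\tilde v\|_s
\lesssim\|\tilde v\|_s .
\]
Hence $\Phi(\rho)\lesssim\fl(w;\rho')+\sum_R\fl(d_R;\rho')$. Use \eqref{flat} for
$w$, Lemma~\ref{piece} for $R\ge\rho'$, and $\fl(d_R;\rho')\le\|d_R\|_s$ for
$\rho\le R<\rho'$.
\end{proof}

Let $\tau>0$ and $0<\mu<1$. We call a dyadic radius $\rho\ge\rho_T$ \emph{bad} if
there is $S\in\T$ with
\begin{equation}\label{bad}
S\subset B_{\rho/\mu},\qquad h_S\ge\mu\rho,\qquad\eta_S(g)>\tau,
\end{equation}
and \emph{good} otherwise. At a good radius the mesh may still contain large
elements, but their residuals are small. This suffices for an improved estimate.

\begin{Lemma}\label{good}
There is a constant $C_2$ with the following property. For every power of two
$K\ge C_*$ there are $\mu\in(0,1)$ and $C_K$ such that, for every $\tau>0$ and
every good radius with $2C_0K\rho\le R_0$,
\[
\Phi(\rho)\le\tfrac18\kappa(\rho,4C_0\rho)\Phi(4C_0\rho)
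+C_2\big(\Psi(\rho)+\kappa(\rho,K\rho)\Sigma(K\rho)\big)+C_K\tau .
\]
\end{Lemma}

\begin{proof}
Hidden constants in this proof do not depend on $K$ or $\mu$. Put $R=K\rho$ and
$e=A^{-1}(\zeta_R\res)$. Then $Ae=\res$ in $B_R$, and $\|e\|_s\lesssim\Phi(2R)$
by \eqref{sob}. The function $\widehat w=w_\T+e$ satisfies
$A(w^R-\widehat w)=0$ in $B_R$ and $\|w^R-\widehat w\|_s\lesssim\Phi(2R)$. Write
$\widehat w=w-(w-w^R)-(w^R-\widehat w)$. By \eqref{pyth}, \eqref{flat} and
Lemma~\ref{piece},
\begin{equation}\label{g1}
\fl(\widehat w;C_*\rho)\lesssim\Psi(\rho)+\kappa(\rho,R)\Sigma(R).
\end{equation}

\emph{Step 1: $e$ is small in a weaker norm.} Let
$E^2=\sum_{S\subset B_{2C_0R}}(h_S/\rho)^{2\nu}\eta_S(g)^2$. We use Galerkin
orthogonality, the inequality $\widetilde h^{\,s+\nu}\lesssim h^\nu\hs$,
Lemma~\ref{fmp} with $\sigma=s+\nu$, and \eqref{shift}. For
$\psi\in L^2(\Omega)$ they give
\[
\int_\Omega e\psi=\langle\res,(1-\Pi)(\zeta_RA^{-1}\psi)\rangle
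\lesssim\rho^\nu E\,\|\zeta_RA^{-1}\psi\|_{s+\nu}
\lesssim\rho^\nu E\,\|\psi\|_{(\widetilde H^{s-\nu}(\Omega))^*}.
\]
Thus $\|e\|_{s-\nu}\lesssim\rho^\nu E$, and \eqref{sob} yields
\begin{equation}\label{g2}
[e]_{2C_*\rho}+\Tail(e;\rho)\lesssim\rho^{s-d/2}E .
\end{equation}
Choose $\mu\le1/(2C_0K)$ with $\mu^\nu\le C_1^{-\log_2K}$, so that
$\mu^\nu\le\kappa(\rho,R)$. The elements with $h_S<\mu\rho$ contribute at most
$\mu^\nu\|\hs\res\|_{\Omega\cap B_{2C_0R}}$ to $E$. The number of the other
elements is bounded in terms of $K$, and their indicators are at most $\tau$
because $\rho$ is good. By \eqref{eff},
\begin{equation}\label{g3}
E\lesssim\kappa(\rho,R)\Sigma(R)+C_K'\tau .
\end{equation}

\emph{Step 2: local energy estimate.} Let $\zeta=\zeta_{2C_0\rho}$ and
$\varphi=(1-\Pi)(w^\rho-w_\T)\in V(B_{C_0\rho})$. Then
$\Phi(\rho)^2=\langle\res,\varphi\rangle=(e,\varphi)_s$ and
$\|\varphi\|_s\lesssim\Phi(\rho)$. The supports of $(1-\zeta)e$ and $\varphi$ are
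separated, so
$|((1-\zeta)e,\varphi)_s|\lesssim\rho^{d/2-s}\Tail(e;\rho)\|\varphi\|_s$. With
\eqref{cac} and \eqref{g2} we obtain
\begin{equation}\label{g4}
\Phi(\rho)\lesssim\|\zeta e\|_s+E,\qquad
\|\zeta e\|_s^2\le\langle\res,\zeta^2e\rangle+CE^2
\le\Phi(4C_0\rho)\inf_{v_\T\in V_\T}\|\zeta^2e-v_\T\|_s+CE^2 .
\end{equation}
Let $\widehat w-\tilde v$ be affine on $B_{C_*\rho}$. On this ball,
$e'=e-\tilde v$ is continuous and piecewise affine, and
$\rho^{-s}\|e'\|_{B_{C_*\rho}}\lesssim E+\|\tilde v\|_s$. Let $v_\T\in V_\T$ be
the nodal interpolant of $\zeta^2e'$, and put $\psi=\zeta^2e'-v_\T$. Each element
$S$ meeting the support of $\zeta$ has $h_S\lesssim\rho$. The standard
interpolation and inverse estimates give
$\|\psi\|_S+h_S\|\nabla\psi\|_S\lesssim(h_S/\rho)\|e'\|_S$. By \eqref{fae},
$\|\psi\|_s\lesssim E+\|\tilde v\|_s$. Also
$\|\zeta^2\tilde v\|_s\lesssim\|\tilde v\|_s$. So \eqref{g4} becomes
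\[
\Phi(\rho)^2\lesssim\Phi(4C_0\rho)\big(\fl(\widehat w;C_*\rho)+E\big)+E^2 .
\]
Since $\kappa(\rho,4C_0\rho)\simeq1$, Young's inequality, \eqref{g1} and
\eqref{g3} finish the proof.
\end{proof}

\begin{Theorem}\label{pollution}
For every $\eps>0$ there is $\mu\in(0,1)$ with the following property. Let
$\gamma,\tau>0$, and let $k$ be the number of bad radii. Then for all dyadic
$\rho\ge\rho_T$
\[
\Sigma(\rho)\le\gamma\tau+C_{\eps,\gamma}\,C_1^k\,(R_0/\rho)^\eps\,\Psi(\rho).
\]
The constant $C_{\eps,\gamma}$ does not depend on $\T$, $T$, $x$, $g$ or $\tau$.
\end{Theorem}

\begin{proof}
Choose $K$ with $2C_2K^{-\eps}/(1-2^{-\eps})\le1/4$, and take $\mu$ from
Lemma~\ref{good}. Put $\Psi_k(\rho)=C_1^k(R_0/\rho)^\eps\Psi(\rho)$. Then
\begin{equation}\label{sumk}
\sum_{R\ge\rho}\kappa(\rho,R)\Psi_k(R)\lesssim\Psi_k(\rho),\qquad
\sum_{R\ge\rho}\kappa(\rho,R)\lesssim1 .
\end{equation}

\emph{Step 1.} Let $M(\rho)=\max_{R\ge\rho}(R/R_0)^\eps\Phi(R)/\Psi(R)$. If
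$2C_0K\rho>R_0$, then $M(\rho)\lesssim1$. Since $\Phi$ is nondecreasing,
$M(\rho)\le C_1M(2\rho)$ at every radius. Now let $\rho$ be a good radius with
$2C_0K\rho\le R_0$ and $\Phi(\rho)>2C_K\tau$. Absorb the last term in
Lemma~\ref{good}, and use
$\kappa(\rho,R)\Phi(R)\le M(2\rho)(R_0/R)^\eps\Psi(\rho)$ for $R\ge2\rho$. This
gives
\[
(\rho/R_0)^\eps\,\Phi(\rho)/\Psi(\rho)\le\tfrac12M(2\rho)+4C_2,
\]
so that $M(\rho)\le\max\{M(2\rho),8C_2\}$. The condition $\Phi(\rho)>2C_K\tau$
passes to all larger radii. Induction from $R_0$ downwards therefore shows
\begin{equation}\label{alt}
\Phi(\rho)>2C_K\tau\quad\Longrightarrow\quad\Phi(\rho)\lesssim\Psi_k(\rho).
\end{equation}

\emph{Step 2.} It remains to replace the large factor $2C_K$ by a small one. Let
$I$ be the set of dyadic $R\in[\rho_T,R_0)$ with $\Phi(2R)\le2C_K\tau$. By
\eqref{hole}, \eqref{alt}, \eqref{sumk} and Lemma~\ref{theta},
\[
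\Phi(\rho)\lesssim\Psi_k(\rho)+\beta(\rho),\qquad
\beta(\rho)=\sum_{R\in I,\ R\ge\rho}(\rho/R)^{d/2-s}\|d_R\|_s .
\]
By \eqref{pyth}, $\sum_{R\in I}\|d_R\|_s^2\le4C_K^2\tau^2$. Since $d/2>s$,
Young's convolution inequality gives $\sum_\rho\beta(\rho)^2\lesssim\tau^2$.

Let $n\ge1$. If $2^n\rho\le R_0$, some dyadic $\rho'\in[\rho,2^n\rho]$ therefore
satisfies $\beta(\rho')\lesssim n^{-1/2}\tau$, and
\[
\Phi(\rho)\le\Phi(\rho')\lesssim n^{-1/2}\tau+C_1^n\Psi_k(\rho).
\]
If $2^n\rho>R_0$, the same bound follows from
$\Phi(\rho)\lesssim\|g\|\le C_1^n\Psi(\rho)$. Insert it into the definition of
$\Sigma$, use \eqref{sumk}, and choose $n$ large.
\end{proof}

\section{The optimal control problem}

\subsection{First and second order optimality conditions}

Let $P(y,z)=\min\{b,\max\{a,yz/\lambda\}\}$. Every local solution of
\eqref{object}--\eqref{state}, together with its adjoint state $z\in V$, satisfies
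\begin{equation}\label{kkt}
Ay+uy=f,\qquad Az+uz=y-y_d,\qquad u=P(y,z)
\end{equation}
in $\Omega$ \cite[Theorem 4.3]{BFOQ}. We call the solutions of \eqref{kkt}
\emph{stationary points}. For $X,c\in\R^2$ we have
\begin{equation}\label{lip}
|P(X)-P(c)|\lesssim(1+|c|)\,|X-c| .
\end{equation}
This is clear if $|X-c|\le1$, and otherwise the left side is at most $b-a$. The
Lipschitz factor involves only $c$, so we shall not need an $L^\infty$ bound for
the discrete states.

\begin{Remark}
The second order condition in \cite[Lemma 4.4]{WWZ} does not follow from
\eqref{kkt}, even for Lipschitz data. With $L=(A+u)^{-1}$, the reduced cost $j$
satisfies \cite[(4.16)]{BFOQ}
\[
j''(u)(v,v)=\lambda\|v\|^2+\|L(vy)\|^2+2\int_\Omega vz\,L(vy).
\]
Let $\chi_1,\chi_2$ be the indicator functions of disjoint closed balls in
$\Omega$, and let $\bar u\in(a,b)$ and $\alpha,m>0$. Choose
$y,z\in C_c^\infty(\Omega)$ with $y=\alpha$ on the first ball, $y=\alpha m$ on
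the second, and $yz=\lambda\bar u$ on both. Define $u,f,y_d$ by \eqref{kkt}. For
the critical direction $v=\chi_1-\chi_2$, the last term equals
$2\lambda\bar u\,(L_{11}+L_{22}-(m+m^{-1})L_{12})$, where
$L_{ij}=\int\chi_iL\chi_j$. These numbers are bounded, and
$L_{12}\ge\int\chi_1(A+b)^{-1}\chi_2>0$ by the maximum principle. Taking $m$
large and then $\alpha$ small gives $j''(u)(v,v)<0$.
\end{Remark}

\subsection{Discrete schemes for the optimal control problem}

We consider the two schemes of \cite{BFOQ,WWZ}. A \emph{discrete stationary
point} consists of $X_\T=(y_\T,z_\T)\in V_\T^2$ and $u_\T\in U_{ad}$ such that
$X_\T$ is the Galerkin approximation of $A^{-1}g_\T$, where
\[
g_\T=\big(f-u_\T y_\T,\ y_\T-y_d-u_\T z_\T\big),
\]
and such that
\begin{align*}
u_\T&=P(X_\T)&&\text{(semi-discrete scheme), or}\\
u_\T|_S&=\min\Big\{b,\max\Big\{a,\frac1{\lambda|S|}\int_Sy_\T z_\T\Big\}\Big\},
\quad S\in\T&&\text{(fully discrete scheme).}
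\end{align*}
Discrete minimizers are such points. Testing the two equations with $y_\T$ and
$z_\T$ gives
\begin{equation}\label{apriori}
\|X_\T\|_s+\|g_\T\|\lesssim1 .
\end{equation}
Put $g^\circ=(f,-y_d)$ and $F(y,z)=(-P(y,z)y,\ y-P(y,z)z)$. In the fully discrete
scheme, $u_\T|_S$ is a value of $P(X_\T)$ on $S$, by the mean value theorem. So
in both schemes, \eqref{lip} and the equivalence of norms for affine functions
give, for all $S\in\T$ and $c\in\R^2$,
\begin{equation}\label{nonlin}
\|P(X_\T)-u_\T\|_S+\|g_\T-g^\circ-F(c)\|_S\lesssim(1+|c|)^2\|X_\T-c\|_S .
\end{equation}

\section{A posteriori error analysis}

We use the estimator of \cite{WWZ}, with its three weights set to one:
\[
\eta^2=\sum_{T\in\T}\eta_T^2,\qquad\eta_T^2=\eta_T(g_\T)^2+\eta_{u,T}^2,\qquad
\eta_{u,T}=\|P(X_\T)-u_\T\|_T .
\]
Here $\eta_T(g_\T)$ combines the state and adjoint residuals, and $\eta_{u,T}=0$
in the semi-discrete scheme. By \eqref{apriori} and Lemma~\ref{fmp},
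$\eta\lesssim1$.

\subsection{Backward reliability of the error estimator}

\begin{Theorem}\label{backward}
Let $(X_\T,u_\T)$ be any discrete stationary point. Let $X'=(y',z')$ be the exact
state and adjoint state of the control $u_\T$, and let $u'=P(X')$. Then $(X',u')$
solves \eqref{kkt} for bounded data $f',y_d'$, and
\[
\|X'-X_\T\|_s+\|u'-u_\T\|+\|f'-f\|+\|y_d'-y_d\|\lesssim\eta .
\]
\end{Theorem}

\begin{proof}
Galerkin orthogonality and Lemma~\ref{fmp} show that $\res=g_\T-AX_\T$ has dual
norm $O(\eta)$. Since $(A+u_\T)(X'-X_\T)=\res+(0,y'-y_\T)$, we obtain
$\|X'-X_\T\|_s\lesssim\eta$. The comparison principle gives $|X'|\lesssim1$.
Hence \eqref{lip}, applied pointwise with $c=X'$, gives
$\|u'-u_\T\|\lesssim\eta$. Take $f'=f+(u'-u_\T)y'$ and $y_d'=y_d-(u'-u_\T)z'$.
\end{proof}

\subsection{An upper bound for the error indicators}

We measure the data by the patchwise oscillation
$\osc_\T^2=\sum_{T\in\T}h_T^{2s}\inf_{c\in\R^2}\|g^\circ-c\|_{\omega_T}^2$.

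\begin{Assumption}\label{data}
The number $r_0>0$ satisfies $\min_{\#\T\le N}\osc_\T\lesssim N^{-r_0}$ for all
$N\ge\#\T_0$.
\end{Assumption}

\begin{Remark}\label{bv}
Uniform meshes show that $r_0=s/d$ is always admissible. If
$f,y_d\in BV(\Omega)\cap L^\infty(\Omega)$, then $r_0=r^*$ is admissible. To see
this, extend $g^\circ$ by zero. For $T\in\mathcal F$ let $B_T$ be a ball of radius
$Ch_T$ containing every possible patch of $T$, and let
$e_T=h_T^s\inf_c\|g^\circ-c\|_{B_T}$. With $q=2(d-1)/d$, boundedness and the
Sobolev--Poincar\'e inequality give $e_T^q\lesssim h_T^{sq}|Dg^\circ|(B_T)$. Hence
$\sum_{T\in\mathcal F}e_T^q<\infty$. Bisecting until all $e_T\le n^{-1/q}$
produces $O(n)$ elements and $\osc_\T\lesssim n^{1/2-1/q}=n^{-r^*}$.
\end{Remark}

From now on we fix $r$ and $p$ with
\begin{equation}\label{rp}
0<r<\min\{r_0,r^*\},\qquad 1/p=r+1/2 .
\end{equation}
Note that $rd<1/p<1$.

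\begin{Lemma}\label{major}
There are $t\in(rd,1/p)$ and $G\in L^p(\Omega)$ with $G\ge1$ such that, for all
$x\in\Omega$ and all dyadic $\rho$,
\[
\oo(g^\circ;\rho)+\Xi(\rho)\le\rho^{d/2+t}G(x),\qquad\delta(x)^{-t}\le G(x).
\]
\end{Lemma}

\begin{proof}
On pairs $(x,\rho)$ with dyadic $\rho<R_0$, consider the measure
$\mathfrak m=\sum_\rho\rho^{-d}dx$ and the function
$\oo^\circ=\oo(g^\circ;\rho)$. Take a mesh from Assumption~\ref{data} with at most
$N$ elements. The set $\{\rho\ge c_0h(x)\}$ has measure
$\lesssim\int h^{-d}\le N$. If $\rho<c_0h_T$, Fubini's theorem gives
\[
\int_T\rho^{-d}(\oo^\circ)^2\,dx\lesssim\rho^{2s}\inf_c\|g^\circ-c\|_{\omega_T}^2 .
\]
By Chebyshev's inequality,
$\mathfrak m\{\oo^\circ>\tau\}\lesssim N+\tau^{-2}N^{-2r_0}$. Let
$1/p_0=r_0+1/2$. The choice $N\simeq\tau^{-p_0}$ gives
$\mathfrak m\{\oo^\circ>\tau\}\lesssim\tau^{-p_0}$ for $\tau\le1$. Also
$\oo^\circ\lesssim\rho^{d/2}$, because the data are bounded. Hence
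$\oo^\circ\in L^{p'}(\mathfrak m)$ for a fixed $p'\in(p_0,p)$. Choose
$t\in(rd,1/p)$ with $p(t-rd)\le(p-p')d/2$. Since $p(d/2+t)=d+p(t-rd)$,
\[
\int_\Omega\sum_{\rho<R_0}\big(\rho^{-d/2-t}\oo^\circ\big)^p\,dx
\lesssim\int(\oo^\circ)^{p'}\,d\mathfrak m<\infty .
\]

Since $s+t<2$, the function $\max_\rho\rho^{-d/2-t}\Xi(\rho)$ is bounded by a
multiple of $\sum_RR^{-s-t}\Theta(R)\mathbf 1_{\Omega_R}$. By Lemma~\ref{theta},
H\"older's inequality and $|\Omega_R|\lesssim R$, its $L^p$ norm is at most
$C\sum_RR^{1/p-t}<\infty$. Finally, $\delta^{-t}\in L^p(\Omega)$ because $tp<1$.
Add these three majorants and a constant.
\end{proof}

\begin{Theorem}\label{indicator}
There is $n_0$, depending only on $s$ and $d$, with the following property. Let
$\eps>0$, and let $\mu$ be as in Theorem~\ref{pollution}. Consider any discrete
stationary point on any mesh $\T$, an element $T\in\T$ and an interior point
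$x\in T$. Let $k(x)$ be the number of dyadic $\rho\ge\rho_T$ for which some
$S\in\T$ satisfies
\begin{equation}\label{bad2}
S\subset B(x,\rho/\mu),\qquad h_S\ge\mu\rho,\qquad\eta_S>\eta_T .
\end{equation}
Then, with $\Gamma=C_1^{k(x)}(R_0/\rho_T)^\eps$,
\[
\eta_T\le C_\eps\,\Gamma^{n_0}\,h_T^{d/2+t}\,G(x).
\]
\end{Theorem}

\begin{proof}
We may assume $\eta_T>0$, which implies $g_\T\ne0$. Apply Section 3 with
$g=g_\T$, $w_\T=X_\T$ and $\tau=\eta_T$. There are at most $k(x)$ bad radii,
because \eqref{bad} implies \eqref{bad2}. By \eqref{eff},
$\eta_T\le C\Sigma(\rho_T)+\eta_{u,T}$. Theorem~\ref{pollution} with a small
$\gamma$ therefore yields
\begin{equation}\label{boot}
\eta_T\lesssim\Gamma\Psi(\rho_T)+\eta_{u,T},\qquad
\Sigma(\rho)\lesssim\eta_T+\Gamma\Psi(\rho).
\end{equation}
All radii below are dyadic and at least $\rho_T$. We write $\lessapprox$ for an
inequality up to a factor $C_\eps\Gamma^n$, with $n$ bounded in terms of $s$ and
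$d$. There are at most $C_\eps\Gamma$ radii, so sums over radii can be estimated
term by term.

\emph{Step 1: the local means of $X_\T$.} Suppose that
$[X_\T]_\rho\lessapprox\rho^{-\sigma}$ for all $\rho$, where $0\le\sigma\le d/2$.
By \eqref{apriori} this holds for $\sigma=d/2$. Put $\sigma'=\max\{\sigma-2s,0\}$.
Since $|g_\T|\lesssim1+|X_\T|$,
\[
\oo(R)\lessapprox R^{d/2+s-\sigma}\lesssim R^{d/2-s-\sigma'}.
\]
Lemma~\ref{theta} gives $\Psi(\rho)\lessapprox\rho^{d/2-s-\sigma'}$. This exponent
lies in $(0,d/2)$, and $\eta_{u,T}\lesssim\rho_T^{d/2}$. So \eqref{boot} gives
$\alpha_R\lessapprox R^{-\sigma'}$, and \eqref{size} gives
$[X_\T]_\rho\lessapprox\rho^{-\sigma'}$. After $\lceil d/(4s)\rceil$ repetitions,
\begin{equation}\label{bounded}
[X_\T]_R\lessapprox1,\qquad\alpha_R\lessapprox1,\qquad
\oo(R)\lessapprox R^{d/2+s}.
\end{equation}

\emph{Step 2: the local oscillation of $X_\T$.} Write $G=G(x)$. Suppose that
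$\inf_c[X_\T-c]_\rho\lessapprox\rho^\sigma G$ for all $\rho$, where
$0\le\sigma\le t$. By \eqref{bounded} this holds for $\sigma=0$. Put
$\sigma'=\min\{\sigma+s,t\}$. Apply \eqref{nonlin} to the elements meeting $B_R$,
with $c$ the mean of $X_\T$ on $B_{C_0R}$. Since $|c|\lessapprox1$,
Lemma~\ref{major} gives
\[
\oo(R)\lessapprox R^{d/2+\sigma'}G,\qquad
\eta_{u,T}\lessapprox\rho_T^{d/2+\sigma}G .
\]
For $C_0R>R_0$ these bounds are trivial.

We estimate the terms of $\Psi(\rho)$ by \eqref{kap}. Those with $R\le\delta$ are
$\lessapprox\rho^{d/2+\sigma'}G$, because $\sigma'<2-s$. Those with $R>\delta$
are $\lessapprox\Xi(\rho)\le\rho^{d/2+t}G$, by \eqref{bounded}. Now \eqref{boot}
gives
\begin{equation}\label{step}
\eta_T\lessapprox\rho_T^{d/2+\sigma}G,\qquad\alpha_R\lessapprox R^{s+\sigma}G .
\end{equation}
In the second sum in \eqref{size}, the terms with $R\le\delta$ are
$\lessapprox(\rho/R)R^{s+\sigma}G\lesssim\rho^{\sigma'}G$. By \eqref{bounded}, the
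terms with $R>\delta$ are
$\lessapprox\rho/(\rho+\delta)\le(\rho/\delta)^t\le\rho^tG$. So the hypothesis of
this step holds with $\sigma'$ in place of $\sigma$. After at most
$\lceil1/s\rceil$ repetitions we reach $\sigma=t$, and \eqref{step} is the claim.
\end{proof}

\subsection{A lower bound for the error estimator}

The boundary layer is known to limit the rate of shape regular meshes; see the
discussion in \cite{BLeN,BN2}. We need a version that is uniform in the control.

\begin{Lemma}\label{lower}
Let $f\ne0$, and let $f\ge0$ or $f\le0$. Then the state $y$ of any $u\in U_{ad}$
satisfies $\inf_{v\in V_\T}\|y-v\|_s\gtrsim(\#\T)^{-r^*}$ on every mesh. In
particular, $\eta\gtrsim(\#\T)^{-r^*}$ for every discrete stationary point.
\end{Lemma}

\begin{proof}
Let $f\ge0$. By comparison, $0\le y_b\le y\le\|f\|_{L^\infty}\phi$, where
$y_b=(A+b)^{-1}f\ne0$. Choose a small piece $\Gamma_0$ in the interior of a face
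of $\Omega$, and a cutoff $\zeta$ equal to one near $\Gamma_0$, such that
$(1-\zeta)y_b\ne0$. Near $\Gamma_0$ we have
\[
(A+b)(\zeta y_b)=f-A((1-\zeta)y_b)\ge c>0 .
\]
Comparison with the torsion functions $c(\varrho^2-|\cdot-x_0|^2)_+^s$ of interior
tangent balls gives $y\gtrsim\delta^s$ near $\Gamma_0$. The exterior ball barrier
of \cite{RS} gives $y\lesssim\delta^s$ there.

After overlaying $\T$ with a fixed mesh, we may assume that these bounds hold on
each element $T$ with a boundary facet meeting $\Gamma_0$. On such an element,
$v=m\delta$ for some $m\in\R$. If $\|(y-v)\delta^{-s}\|_T^2\le|T|$, then
$|m|h_T^{1-s}\lesssim1$. Hence $(y-v)\delta^{-s}\gtrsim1$ on
$T\cap\{\delta\le ch_T\}$ for a small $c>0$. So in all cases
$\|(y-v)\delta^{-s}\|_T^2\gtrsim h_T^d$. These elements satisfy
$\sum h_T^{d-1}\gtrsim1$, and H\"older's inequality gives
$\sum h_T^d\gtrsim(\#\T)^{-1/(d-1)}$. Finally,
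$\|(y-v)\delta^{-s}\|\lesssim\|y-v\|_s$, by integrating over
$\Omega\times(\R^d\setminus\Omega)$ in the definition of the norm. The last claim
follows from Theorem~\ref{backward}.
\end{proof}

\section{Convergence rate of the adaptive algorithm}

Starting from $\T_0$, the algorithm repeats the following steps for
$\ell=0,1,2,\dots$
\begin{itemize}
\item[$\star$] Solve: compute any discrete stationary point $(X_\ell,u_\ell)$ on
$\T_\ell$.
\item[$\star$] Estimate: compute the indicators $\eta_{\ell,T}$ and the estimator
$\eta_\ell$. Stop if $\eta_\ell=0$.
\item[$\star$] Mark: sort the elements by decreasing indicator. Let $\M_\ell$ be
the shortest initial segment with
$\sum_{T\in\M_\ell}\eta_{\ell,T}^2\ge\theta\eta_\ell^2$.
\item[$\star$] Refine: set $\T_{\ell+1}=\mathrm{refine}(\T_\ell,\M_\ell)$.
\end{itemize}
Here $\theta\in(0,1)$ is arbitrary. Apart from $\M_\ell\ne\emptyset$, we use only
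two properties of the marking:
\begin{gather}
T\in\M_\ell,\quad\eta_{\ell,S}>\eta_{\ell,T}\quad\Longrightarrow\quad
S\in\M_\ell,\label{m1}\\
T\in\M_\ell\quad\Longrightarrow\quad
\eta_{\ell,T}\gtrsim\eta_\ell\,(\#\T_\ell)^{-1/2}.\label{m2}
\end{gather}
The second holds because the unmarked elements and the last marked element
together carry at least $(1-\theta)\eta_\ell^2$. Both properties also hold for
maximum marking, and for the sorted version of the criterion
$\sum_{T\in\M_\ell}\eta_{\ell,T}\ge\theta\eta_\ell$ printed in \cite{WWZ}.

We first show that one function bounds the mesh size of all runs from below.

\begin{Theorem}\label{meshsize}
Let Assumption~\ref{data} and \eqref{rp} hold. For every $\tau>0$ there is a
function $H_\tau:\Omega\to(0,1]$, independent of the stationary points chosen, with
\[
\int_\Omega H_\tau^{-d}\,dx\lesssim1+\tau^{-p}
\]
and the following property. If all elements marked in steps $0,\dots,L$ have
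indicator at least $\tau$, then $H_\tau\lesssim h_T$ on every $T\in\T_{L+1}$. The
constants do not depend on $\tau$ or $L$.
\end{Theorem}

\begin{proof}
\emph{Step 1: definition of $H_\tau$.} Put $\beta=(t-rd)/2>0$. Choose $\eps$ with
$n_0\eps(1+\log_2C_1)=\beta$, and take the corresponding $\mu$. Call a marked
element $T$ \emph{regular} if, in the step in which it is marked,
$k(x)\le\eps\log_2(R_0/h_T)$ at all interior points $x\in T$. For such an element
$\Gamma^{n_0}\lesssim h_T^{-\beta}$, so Theorem~\ref{indicator} gives
$\tau\le C_3h_T^{d/p+\beta}G$ almost everywhere on $T$. Hence $T$ belongs to
\[
\mathcal S_\tau=\Big\{S\in\mathcal F:\ \tau^p\le C_3^p\,h_S^{p\beta}\int_SG^p\Big\}.
\]
Summing generation by generation, we find
\[
\sum_{S\in\mathcal S_\tau}\log(R_0/h_S)
\lesssim\tau^{-p}\sum_{j\ge0}(1+j)\,2^{-jp\beta/d}\int_\Omega G^p
\lesssim\tau^{-p}.
\]
In particular $\mathcal S_\tau$ is finite. Define
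\[
H_\tau(x)=\min\Big\{1,\ \min_{S\in\mathcal S_\tau}\big(h_S+\dist(x,S)\big)\Big\}.
\]
This function has Lipschitz constant at most one. The integral bound follows from
$\int_\Omega(h_S+\dist(x,S))^{-d}dx\lesssim\log(R_0/h_S)$.

\emph{Step 2: a chain of marked elements.} Let $x_T$ be the barycentre of $T$.
Among all elements of $\T_0,\dots,\T_{L+1}$, let $T^0$ maximize $H_\tau(x_T)/h_T$,
and call the maximum $Q$. It suffices to bound $Q$. Write $h=h_{T^0}$ and
$x^0=x_{T^0}$, and note that $h\le1/Q$. Fix an integer $n$, and suppose that $Q$
is sufficiently large in terms of $n$ and $\eps$. We shall derive a bound for $n$.

If $T^i\notin\T_0$, then $T^i\in\T_{\ell+1}\setminus\T_\ell$ for one $\ell\le L$.
Let $T^{i+1}\in\M_\ell$ be the element given by Lemma~\ref{nvb}. Since
$\gen(T^i)\ge\gen(T^0)-i$ and $h$ is small, this defines $T^1,\dots,T^n$. These
elements are marked in $n$ \emph{different} steps. Moreover, there is $C_n\ge2$
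with
\[
h_{T^i}\le C_nh,\qquad T^i\subset B(x^0,C_nh),\qquad1\le i\le n .
\]
On $T^i$ we have $H_\tau\ge(Q-C_n)h\ge Qh/2>h_{T^i}$. Therefore
$T^i\notin\mathcal S_\tau$, so $T^i$ is not regular. The maximality of $Q$ also
gives $h_{T^i}\ge h/2$.

\emph{Step 3: counting.} Each $T^i$ contains a point $x^i$ with
$k(x^i)>\eps\log_2(R_0/(C_nh))$. The radii counted by $k(x^i)$ are at least
$h/2$, so at most $\log_2(4C_n)$ of them are smaller than $C_nh$. Since
$h\le1/Q$ is small, at least $\frac\eps2\log_2(R_0/h)$ of them lie in
$[C_nh,R_0]$. For each such radius $\rho$, \eqref{bad2} and \eqref{m1} provide an
element of
\[
\mathcal F_\rho=\{S\in\mathcal F:\ S\subset B(x^0,2\rho/\mu),\ h_S\ge\mu\rho\}
\]
that is marked in the same step as $T^i$.

The set $\mathcal F_\rho$ involves boundedly many generations, so comparing
volumes gives $\#\mathcal F_\rho\le C_\mu$. A marked element is bisected and
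cannot be marked again. Hence each radius serves at most $C_\mu$ indices $i$.
There are at most $\log_2(R_0/h)$ dyadic radii in $[C_nh,R_0]$. Counting the pairs
$(i,\rho)$ gives
\[
n\,\frac\eps2\log_2(R_0/h)\le C_\mu\log_2(R_0/h).
\]
For a fixed $n>2C_\mu/\eps$ this is impossible. Thus $Q\lesssim1$.
\end{proof}

\begin{Theorem}\label{main}
Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz polytope, let
$0<s<1$, and let $f,y_d\in L^\infty(\Omega)$ satisfy Assumption~\ref{data}. Run
the algorithm with either scheme, any $\theta\in(0,1)$, any initial mesh as in
Section 2.2, and any choice of discrete stationary points.
\begin{enumerate}
\item[(i)] For every $0<r<\min\{r_0,r^*\}$ there is a constant $C$, independent
of that choice, such that for all $L$
\[
\min_{\ell\le L}\eta_\ell\le C\,(\#\T_{L+1})^{-r}.
\]
Consequently, for every $\mathrm{Tol}\in(0,1]$ the algorithm reaches a mesh with
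$\eta_\ell\le\mathrm{Tol}$. The first such mesh has
$N(\mathrm{Tol})\lesssim\mathrm{Tol}^{-1/r}$ elements.
\item[(ii)] Either the algorithm stops at an exact stationary point, or
$\eta_\ell\to0$ and the distance in $V^2\times L^2(\Omega)$ from
$(X_\ell,u_\ell)$ to the set of stationary points tends to zero.
\item[(iii)] If $f,y_d\in BV(\Omega)$, then (i) holds for every $r<r^*$. If in
addition $f\ne0$ has one sign, then, uniformly over all choices,
\[
\lim_{\mathrm{Tol}\to0}\frac{\log N(\mathrm{Tol})}{\log(1/\mathrm{Tol})}=2(d-1).
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $N=\#\T_{L+1}$, and let $\tau$ be the smallest indicator of an element
marked in steps $0,\dots,L$. Then $0<\tau\lesssim1$. With $h$ the mesh size
function of $\T_{L+1}$, Theorem~\ref{meshsize} gives
$N=\int_\Omega h^{-d}\lesssim\tau^{-p}$. By \eqref{m2},
\[
\min_{\ell\le L}\eta_\ell\lesssim\tau N^{1/2}\lesssim N^{1/2-1/p}=N^{-r}.
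\]
The statement on $\mathrm{Tol}$ follows because each step adds an element.

(ii) If $\eta_\ell=0$, apply Theorem~\ref{backward}. Otherwise we split the mesh
into small and large elements, as in \cite{MSV}. We claim that the elements with
$h_T\le\varsigma$ contribute $o(1)$ to $\eta_\ell$ as $\varsigma\to0$, uniformly
in $\ell$.

Let $g_\ell$ be the load $g_{\T_\ell}$, and let $\mathcal G_j$ be the Galerkin
projection onto $V_{\T_j}^2$. By \eqref{apriori}, the functions
$w_\ell=A^{-1}g_\ell$ form a precompact subset of $V^2$. The nested projections
$\mathcal G_j$ converge strongly, and hence uniformly on this set. Given
$\gamma>0$, there is therefore $j$ with
$\|X_\ell-\mathcal G_jw_\ell\|_s\le\gamma$ for all $\ell\ge j$. Let $h_{\min}$ be
the smallest element size in $\T_j$, and let $\varsigma<h_{\min}$. For $\ell\le j$
there are no small elements. For $\ell>j$, the weight $\hs$ of $\T_\ell$ on the
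small elements is at most $(\varsigma/h_{\min})^{\min\{s,1/2\}}$ times the weight
of $\T_j$. Write
\[
g_\ell-AX_\ell=(g_\ell-A\mathcal G_jw_\ell)+A(\mathcal G_jw_\ell-X_\ell).
\]
By Lemma~\ref{fmp}, the residual contribution of the small elements is
$O((\varsigma/h_{\min})^{\min\{s,1/2\}}+\gamma)$.

For the control indicators, let $c_T$ be the mean of $X_\ell$ on $T$, and let
$\Lambda\ge1$. The elements with $|c_T|>\Lambda$ have total measure
$O(\Lambda^{-2})$, so they contribute $O(\Lambda^{-1})$. The other small elements
contribute $O(\Lambda^2\varsigma^s)$, by \eqref{nonlin} and
$\sum_Th_T^{-2s}\|X_\ell-c_T\|_T^2\lesssim\|X_\ell\|_s^2$. This proves the claim.

Only finitely many simplices of $\mathcal F$ have $h_T>\varsigma$, and each is
marked at most once. So for large $\ell$ all marked elements are small. By
\eqref{m1} and the claim, $\max_T\eta_{\ell,T}\to0$. For fixed $\varsigma$ the
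contribution of the large elements therefore tends to zero, and so
$\eta_\ell\to0$.

The pairs $X_\ell'$ from Theorem~\ref{backward} are uniformly bounded and
precompact in $V^2$. Their perturbed data converge to $(f,y_d)$ in $L^2(\Omega)$.
Hence every limit point of $(X_\ell',P(X_\ell'))$ solves \eqref{kkt}. Together
with Theorem~\ref{backward}, this proves (ii).

(iii) Combine (i), Remark~\ref{bv} and Lemma~\ref{lower}.
\end{proof}

\begin{Remark}
As in \cite{CKNS}, one may measure optimality by the best approximation error
plus the data oscillation. Suppose that for one stationary point, the best
approximation error in $V^2$ plus $\osc_\T$ decays like $N^{-r_0}$ on optimally
chosen meshes. Then Assumption~\ref{data} holds. If $f\ne0$ has one sign,
Lemma~\ref{lower} forces $r_0\le r^*$. The estimator then attains every rate below
$r_0$ in the sense of (i), whichever stationary points the solver returns. For
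sign-changing sources we claim nothing about rates above $r^*$.
\end{Remark}

\begin{Remark}
Theorem~\ref{main} bounds the number of elements, not the cost of the solver. Its
rate applies to the estimator and to the backward error of
Theorem~\ref{backward}. A rate for the distance to a stationary point of the
unperturbed problem requires some stability. Whenever a reliability estimate such
as \cite[Theorem 5.3]{WWZ} holds along the run, that distance inherits the bound
in (i).
\end{Remark}

\end{document}
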